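# Near Optimal Instance-Dependent Sample Complexity of Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function of $d$ variables from noisy values, with accuracy $\varepsilon$ and confidence $1-\delta$. Existing multivariate bounds describe the worst function and leave open the cost of a given one. We design an algorithm, Frame-Design-Verify (FDV), that is correct on every Lipschitz convex function. Its coefficient of $\log(1/\delta)$ is optimal at every instance, up to absolute constant factors in the coefficient and in $\varepsilon$.

We then determine this coefficient from the geometry of the minimum. If the function grows linearly away from a $k$-dimensional subspace and at a higher power along it, FDV needs $O((k+1)^2\log(1/\delta)/\varepsilon^2)+C_f/\varepsilon^2$ queries for small $\varepsilon$. The leading constant is absolute, and FDV does not know $k$. A matching lower bound holds at every nondegenerate sum of a smooth strongly convex function and a polyhedral function. The price of confidence is therefore dimension-free at a sharp minimum, quadratic in the sparsity for the lasso, and quadratic in $d$ at a smooth minimum.

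## 1 Introduction

Zeroth-order convex optimization is a basic pure exploration problem with a continuum of arms. An agent observes noisy values of an unknown convex function. It must stop with a point and a guarantee that the point is $\varepsilon$-optimal. The guarantee may fail with probability at most $\delta$, and the agent wants to use few queries.

Such guarantees matter when each evaluation is an experiment or a simulation run. A firm that tunes many prices, for instance, needs to know when further tuning can gain no more than $\varepsilon$. With finitely many arms, the cost of this knowledge is understood at each instance. For convex functions, the known upper bounds multiply $\log(1/\delta)$ by a power of $d$, whatever the instance.

**Summary of Contributions.** First, we give an algorithm whose coefficient of $\log(1/\delta)$ matches an instance-wise lower bound on the whole class of Lipschitz convex functions, up to constants in the coefficient and the accuracy.

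Second, and mainly, we identify this coefficient. It is $O((k+1)^2/\varepsilon^2)$ at every regular minimum with $k$ non-sharp directions, with no factor depending on $d$, on conditioning, or on $\log(1/\varepsilon)$. It is $\Omega((k+1)^2/\varepsilon^2)$ at every composite minimum. To our knowledge, these are the first matching instance-dependent bounds for this problem in general dimension.

The results concern query complexity at high confidence. The $\delta$-independent constant $C_f$ can be exponentially large in $d$ or larger, and FDV is not computationally efficient.

**Notation.** We write $f_*=\min f$ and $L(h)=\{x:f(x)\le f_*+h\}$. For a probability measure $w$, let $\|g\|_w^2=\int g^2\,dw$. The letter $C$ denotes an absolute constant, and subscripts show what other constants depend on. Dependence on $f$ includes dependence on its domain.

## 2 Model

An instance is a tuple $(K,f,\varepsilon,\delta)$. The known set $K\subset\mathbb R^d$ is a convex body of diameter at most 1. The unknown function $f$ belongs to the class $\mathcal F$ of 1-Lipschitz convex functions on $K$. We take $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/4]$.

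**Dynamics.** In round $t$ the agent chooses $X_t\in K$ and observes $f(X_t)$ plus noise that is centered and 1-sub-Gaussian given the past. At a stopping time $\tau$ it returns a point $\hat x\in K$ and a number $b$.

**Definition 2.1.** An algorithm is *$(\varepsilon,\delta)$-certifying* if, for every $f\in\mathcal F$,
$$\Pr\big(\tau<\infty,\ b\le f_*\le f(\hat x)\le b+\varepsilon\big)\ge1-\delta .$$

Correctness is always required on all of $\mathcal F$. The next two definitions only describe instances on which we evaluate the cost. In both, $x_*$ is a minimizer in the interior of $K$, and $\mathbb R^d=U\oplus V$ is an orthogonal splitting with $\dim U=k$. We write $x=u+v$ accordingly.

**Definition 2.2.** The function $f$ is *$k$-regular* if there are $p>1$ and $\alpha,\beta>0$ such that, for all small $x$,
$$\alpha(\|u\|^p+\|v\|)\le f(x_*+x)-f_*\le\beta(\|u\|^p+\|v\|).$$

**Definition 2.3.** The function $f$ is *$k$-composite* if
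$$f(x_*+x)-f_*=\sigma(v)+q(x)+o(\|x\|^2),$$
where $q$ is a positive definite quadratic form and $\sigma$ is sublinear and positive on $V\setminus\{0\}$.

A $k$-composite function is $k$-regular with $p=2$. The following examples assume an interior minimizer.

- A polyhedral function with a unique minimizer is 0-regular.
- A strongly convex $C^2$ function plus a polyhedral function is composite when $0\in\operatorname{ri}\partial f(x_*)$. Here $k=d-\dim\partial f(x_*)$.
- In the previous example with an $\ell_1$ penalty, $k$ is the number of nonzero coordinates of $x_*$.

**Objective.** We seek a certifying algorithm whose sample complexity $\mathbb E_f\tau$ is small at every $f$.

**Table 1.** Comparison of bounds for small $\varepsilon$.

| Source | Sample complexity | Applies to |
|---|---|---|
| Carpentier (2024) | $\tilde O(d^4\log^3(1/\delta)/\varepsilon^2)$ | worst case, interior minimizer |
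| Fokkema et al. (2024) | $d^3\,\mathrm{polylog}(d,1/\varepsilon,1/\delta)/\varepsilon^2$ | worst case on the ball |
| Rajaraman and Han (2026) | $\Omega(d^{5/2}/\varepsilon^2)$ | worst case, expected error |
| FDV (this work) | $O((k+1)^2\log(1/\delta)/\varepsilon^2)+C_f/\varepsilon^2$ | every $k$-regular $f$ |
| Lower bound (this work) | $\Omega((k+1)^2\log(1/\delta)/\varepsilon^2)$ | every $k$-composite $f$ |

## 3 Literature Review

One quantity organizes the discussion. For $S\subseteq K$, define the *separation*
$$\Delta_S(f,\varepsilon)=\sup_{w}\ \inf\big\{\|f-g\|_w:\ g\in\mathcal F,\ g_*\le f_*-\varepsilon\big\},\tag{1}$$
where $w$ ranges over probability measures on $S$. Write $\Delta=\Delta_K$. The choice $g=f-\varepsilon$ shows that $\Delta(f,\varepsilon)\le\varepsilon$.

Quantities like (1) go back to Chernoff (1959). They determine the high-confidence complexity with finitely many arms (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). Karnin (2016) separates the search for an answer from its verification. Li and Cheung (2025) alternate a low-confidence search with a budgeted verification on separate samples, over geometrically growing phases, to bound the expected stopping time. FDV uses this scheduling technique. These works do not evaluate (1) for convex functions.

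Work on convex bandits is mostly about the worst case. Besides the results in Table 1, Bakhtiari et al. (2026) obtain regret $d^{3/2}\sqrt n$ up to logarithms against an adversary. He and Zhang (2026) prove minimax regret lower bounds that track $\log(1/\delta)$.

Two of our tools have precedents in this literature. The case $V=\{0\}$ of Lemma A.3 is an exploration inequality of the kind used by Bubeck and Eldan (2016) and Lattimore (2020). Our lemma removes the dimension of $V$ from such inequalities. Bakhtiari, Lattimore and Szepesvári (2025) hide a minimizer in a random direction to show that the information ratio can be of order $d^2$, up to logarithms. Our lower bound applies that idea around each composite instance.

Instance-dependent results exist in neighboring models. Cai, Chen and Zhu (2024) treat the minimum and minimizer of a univariate convex function. Zhu et al. (2016) use noisy subgradients and give an adaptive algorithm in one dimension. De Montbrun and Gerchinovitz (2023) study certified optimization of Lipschitz functions. The splitting $U\oplus V$ comes from nonsmooth optimization (Lemaréchal, Oustry and Sagastizábal, 2000; Lewis, 2002).

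## 4 Algorithm

### 4.1 An Informal Algorithm

A natural procedure repeats three steps.

1. Estimate $f$ on a finite set at constant confidence, and propose an answer $(\hat x,b)$.
2. Find the sampling proportions that best separate the estimate from the functions for which the answer is wrong.
3. Draw fresh samples in these proportions, and stop if they exclude all such functions.

Only the last step involves $\delta$. Two difficulties remain. A uniform grid needs $\varepsilon^{-d}$ points, so we fit the grid to a level set of $f$. The agent also does not know how wide or fine the grid should be, or how many samples verification needs. We let all three grow from phase to phase.

### 4.2 Frame-Design-Verify

A simplex $P$ with vertices $s_0,\dots,s_d$ defines coordinates $\lambda(x)$ through $x=s_0+\sum_j\lambda_j(s_j-s_0)$. Let
$$\mathrm{Grid}(P,m)=\big\{x\in K:\ \lambda(x)\in(\mathbb Z/m)^d\cap[-m,m]^d\big\}.$$
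This set has at most $(2m^2+1)^d$ points.

Put $A=2\cdot32^dd!$. We call $P$ an *$h$-frame* if $P\subseteq L(h)$ and $\operatorname{vol}P\ge\operatorname{vol}L(h)/A$. The integer $m_d$ below depends only on $d$ and is fixed in Lemma A.1. Set $N=(2m_d^2+1)^d$ and $J=\lceil\log_2(1/\varepsilon)\rceil$.

**Algorithm 1 (Frame).** Start with a simplex $P\subseteq K$ of largest volume. For $j=0,\dots,J-1$:

1. Query each point of $\mathrm{Grid}(P,m_d)$ exactly $\lceil512\cdot4^j\log(32N2^{J-j})\rceil$ times.
2. Keep the points whose average is within $2^{-j}/4$ of the smallest average.
3. If the kept points affinely span $\mathbb R^d$, replace $P$ by a largest simplex with vertices among them.

Return $P$.

**Algorithm 2 (FDV).** For phases $r=1,2,\dots$, using fresh samples in every step:

1. *(Frame)* Obtain $P$ from Algorithm 1 and set $S=\mathrm{Grid}(P,r)$. Query each point of $S$ exactly $\lceil r/\varepsilon^2\rceil$ times, and let $\hat f$ be the vector of averages.
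2. *(Design)* Choose $\hat x\in\arg\min_S\hat f$ and put $b=\hat f(\hat x)-3\varepsilon/4$. Define
$$\mathcal B=\{g\in\mathcal F:\ g_*<b\ \text{ or }\ g(\hat x)>b+\varepsilon\}.$$
Choose a distribution $w$ on $S$ that maximizes $\inf_{g\in\mathcal B}\|\hat f-g\|_w$.
3. *(Verify)* Query each $x\in S$ exactly $N_x=\lceil2^rw_x/\varepsilon^2\rceil$ times, with average $Y_x$. Stop and return $(\hat x,b)$ if
$$\inf_{g\in\mathcal B}\sum_{x\in S}N_x(Y_x-g(x))^2>c_r:=2|S|+4\log(2r^2/\delta).$$

Terms with $N_x=0$ are omitted, and ties are broken by a fixed measurable rule.

## 5 Main Results

### 5.1 Performance Guarantee of Algorithm 2

**Theorem 5.1.** FDV is $(\varepsilon,\delta)$-certifying.

**Theorem 5.2.** For every $f\in\mathcal F$, every $\varepsilon$ and every $\delta$, FDV satisfies
$$\mathbb E_f\tau\le\frac{C\log(1/\delta)}{\Delta(f,\varepsilon/2)^2}+C_{f,\varepsilon}.$$

The next theorem is the main result. It evaluates the leading term and controls the dependence of the remainder on $\varepsilon$.

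**Theorem 5.3.** Let $f\in\mathcal F$ be $k$-regular. There are $\varepsilon_f>0$ and $C_f<\infty$ such that, for all $\varepsilon\le\varepsilon_f$ and all $\delta$, FDV satisfies
$$\mathbb E_f\tau\le\frac{C(k+1)^2\log(1/\delta)+C_f}{\varepsilon^2}.$$
The constant $C$ does not depend on $d,k,p,\alpha$ or $\beta$.

*Sketch Proof of Theorem 5.3.* By the minimax theorem, it suffices to take a random convex function whose minimum is lower by $\varepsilon/2$ and find a point where it differs from $f$ by order $\varepsilon/(k+1)$ in root mean square.

We use a random point. Its $U$-component is a randomly weighted average of the possible minimizers. Its $V$-component is spread over a region much wider than the set of these minimizers. On that region $f$ is nearly a cone in $V$, and we choose the distribution so that the slopes of the cone average to zero. The wide spread makes errors in the $V$-derivatives negligible.

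Only $k+1$ derivatives remain: $k$ along $U$ and one radial. A Gaussian integration by parts converts them into function values at a loss of $O(k+1)$. ∎

The full proofs are in Appendix A.

### 5.2 Lower Bounds

In this subsection the noise is standard Gaussian.

**Theorem 5.4.** Every $(\varepsilon,\delta)$-certifying algorithm satisfies, at every $f\in\mathcal F$,
$$\mathbb E_f\tau\ge\frac{2\log(1/(2.4\delta))}{\Delta(f,2\varepsilon)^2}.$$

**Theorem 5.5.** Let $f\in\mathcal F$ be $k$-composite. There is $\varepsilon_f>0$ such that, for all $\varepsilon\le\varepsilon_f$ and all $\delta$, every $(\varepsilon,\delta)$-certifying algorithm satisfies
$$\mathbb E_f\tau\ge\frac{(k+1)^2\log(1/(2.4\delta))}{4608\,\varepsilon^2}.$$

The proofs are in Appendix B. Both bounds apply even to an algorithm tailored to $f$. Together with Theorem 5.3, they show that the optimal coefficient of $\log(1/\delta)$ at a composite instance is $\Theta((k+1)^2/\varepsilon^2)$.

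The requirement to output $b$ is not essential. If an algorithm only returns an $\varepsilon$-optimal point with probability $1-\delta$, then $\lceil8\log(2/\delta)/\varepsilon^2\rceil$ further queries at that point make it $(2\varepsilon,2\delta)$-certifying. Theorem 5.5 therefore extends to plain optimization, with another constant, when $\delta\le1/10$ and $k$ exceeds an absolute constant.

## 6 Conclusion

At a composite minimum, the cost of confidence is set by the square of the number of smooth directions. One algorithm attains this cost while remaining correct on all Lipschitz convex functions. For regular instances that are not composite, we prove only the upper bound in terms of $k$. It remains open whether the same leading term is attainable in polynomial time and with a remainder polynomial in $d$.

## A Analysis of Algorithm 2

### A.1 Proof of Main Theorems

Fix $\varepsilon$. Call $f$ *$(\eta,m_0)$-separated* if, for every $2^{-J}$-frame $P$ and every $m\ge m_0$, the set $S=\mathrm{Grid}(P,m)$ satisfies
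$$\min_Sf\le f_*+\varepsilon/8,\qquad\Delta_S(f,\varepsilon/2)\ge\eta .$$

*Proof of Theorems 5.2 and 5.3.* Lemma A.2 turns this property into a bound on $\mathbb E_f\tau$. For Theorem 5.2, Lemma A.4 supplies $\eta=\Delta(f,\varepsilon/2)/4\in(0,\varepsilon/8]$. For Theorem 5.3, Lemma A.5 supplies $\eta=\varepsilon/(1000(k+1))$, and neither $m_0$ nor $\varepsilon/\eta$ depends on $\varepsilon$. ∎

*Proof of Theorem 5.1.* Theorem 5.2 gives $\tau<\infty$ almost surely. A 1-sub-Gaussian variable $Z$ satisfies $\mathbb Ee^{Z^2/4}\le\sqrt2$. Condition on the history before the verification step of phase $r$, and apply this bound successively to the variables $\sqrt{N_x}(Y_x-f(x))$. Markov's inequality gives
$$\Pr\Big(\sum_xN_x(Y_x-f(x))^2>c_r\Big)\le2^{|S|/2}e^{-c_r/4}\le\frac{\delta}{2r^2}.\tag{2}$$
A wrong answer in phase $r$ means that $f\in\mathcal B$, so the event in (2) occurs. The sum over $r$ is less than $\delta$. ∎

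### A.2 Supplement Lemmas

We use three elementary facts. By convexity,
$$L(th)-x_*\subseteq t\,(L(h)-x_*)\qquad\text{for }t\ge1\text{ and any minimizer }x_*.\tag{3}$$

By Cramer's rule, $|\lambda_j(x)|$ is the volume of the simplex obtained by replacing $s_j$ with $x$, divided by $\operatorname{vol}P$. Hence $|\lambda_j|\le A$ on $L(h)$ for an $h$-frame. Likewise, a largest simplex in a convex body has at least a $1/(2^dd!)$ fraction of its volume.

Finally, for finite $S$ the minimax theorem gives
$$\Delta_S(f,\varepsilon)^2=\inf_\pi\max_{x\in S}\sum_i\pi_i\big(f(x)-g_i(x)\big)^2,\tag{4}$$
where $\pi$ ranges over finitely supported distributions on $\{g\in\mathcal F:g_*\le f_*-\varepsilon\}$.

**Lemma A.1.** For a suitable $m_d$, Algorithm 1 uses at most $C_d/\varepsilon^2$ queries and returns a $2^{-J}$-frame with probability at least $15/16$.

*Proof.* The cost is at most $C_d\sum_{j<J}4^j(1+J-j)=O_d(\varepsilon^{-2})$. In step $j$, with $h=2^{-j}$, all averages are within $h/16$ of the truth except with probability $2^{j-J}/16$. These probabilities sum to less than $1/16$, so assume that all averages are accurate.

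Since $L(1)=K$, the initial simplex is a 1-frame. Suppose $P$ is an $h$-frame, and place a minimizer at the origin. Let $T_0,\dots,T_d$ be the vertices of a largest simplex in $L(h)$, and let $c$ be the centroid of $P$. Each set $(T_i+P)/16$ lies in $L(h/8)$. The points $(T_i+c)/16$ span a simplex of volume at least $2\operatorname{vol}L(h)/A$.

In the coordinates $\lambda$, these points are bounded by $A$ and span volume at least $16^{-d}/d!$. Each is the center of a cube of radius $1/(16d(d+1))$ contained in $L(h/8)$. So for some $m_d\ge A$ depending only on $d$, rounding them to the grid keeps them in $L(h/8)$ and loses at most half the volume.

Every grid point in $L(h/8)$ is kept, and every kept point lies in $L(h/2)$. The new simplex is therefore an $(h/2)$-frame. ∎

**Lemma A.2.** If $f$ is $(\eta,m_0)$-separated with $0<\eta\le\varepsilon/8$, then
$$\mathbb E_f\tau\le\frac{3456\log(1/\delta)}{\eta^2}+\frac{C_{d,m_0,\varepsilon/\eta}}{\varepsilon^2}.$$

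*Proof.* The bound on $|S|$ is polynomial in $r$. Hence there is $r_0\ge\max(2,m_0)$, depending only on $d$, $m_0$ and $\varepsilon/\eta$, such that for all $r\ge r_0$,
$$2|S|e^{-r\eta^2/(128\varepsilon^2)}\le\tfrac1{16},\qquad2^{r-1}>36(\varepsilon/\eta)^2\big(2|S|+4\log(2r^2)\big).$$
Let $r_*$ be the first $r\ge r_0$ with $2^r\ge288(\varepsilon/\eta)^2\log(1/\delta)$.

Fix $r\ge r_*$. Given the earlier phases, three events hold together with probability at least $3/4$: $P$ is a $2^{-J}$-frame, $\max_S|\hat f-f|\le\eta/8$, and the event in (2) fails. We show that the algorithm then stops.

We have $b\le f_*-\varepsilon/2$ and $b+\varepsilon\ge f(\hat x)+\eta$. Mix an optimal measure for $\Delta_S(f,\varepsilon/2)$ equally with the point mass at $\hat x$. Under this mixture, every $g\in\mathcal B$ is at distance at least $\eta/\sqrt2$ from $f$. The chosen $w$ therefore satisfies
$$\inf_{g\in\mathcal B}\|f-g\|_w\ge\eta/\sqrt2-2\eta/8\ge\eta/3 .$$
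By the triangle inequality, the square root of the stopping statistic is at least $2^{r/2}\eta/(3\varepsilon)-\sqrt{c_r}$. This exceeds $\sqrt{c_r}$, so the algorithm stops.

The last phase $R$ thus satisfies $\mathbb E2^R\le\sum_{j\ge0}2^{r_*+j}4^{-j}=2^{r_*+1}$. Phase $r$ costs at most $\varepsilon^{-2}$ times the sum of $2^r$ and a polynomial in $r$ that depends only on $d$. Hence $\tau\le(3\cdot2^R+C_d)/\varepsilon^2$. To finish, use $2^{r_*}\le2^{r_0}+576(\varepsilon/\eta)^2\log(1/\delta)$. ∎

The next lemma is the central step. Let $D\subset U$ be a convex body, and let $\sigma$ be sublinear and positive on $V\setminus\{0\}$. For $M>0$, put $W=\{\sigma\le M\}$. Let $\rho$ be the density on $V$ proportional to $(M-\sigma)_+$, and put $\kappa=\int\|\nabla\rho\|$. Then
$$\int\rho\,\nabla\sigma=0,\qquad\kappa\propto1/M .\tag{5}$$
The first identity holds because $\rho\nabla\sigma$ is a multiple of the gradient of the compactly supported function $(M-\sigma)_+^2$. If $V=\{0\}$, take $\rho$ to be a point mass and $\kappa=0$.

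**Lemma A.3.** Put $n=k+1$. Let $\varphi$ and finitely many $g_i$ be Lipschitz convex functions on a convex body containing $D\times W$ and each $D\times\{v_i\}$. Let $\pi$ be a probability vector. Suppose that:

(a) $g_i(u_i,v_i)\le-a$, where $u_i\in D$ and $\|v_i\|\le R$;

(b) $\sum_i\pi_i(\varphi-g_i)^2\le\eta^2$ on $D\times W$;

(c) on $D\times W$ we have $|\varphi(u,v)-\sigma(v)|\le B$, and $\varphi-v\cdot\nabla_v\varphi\ge-\gamma$ wherever $\varphi$ is differentiable.

Then
$$a\le\gamma+39n\eta+3R\kappa(B+\sqrt n\,\eta).$$

*Proof.* **Step 1: normalization.** Draw $i\sim\pi$. Obtain $u$ by moving $u_i$ a small fixed fraction of the way toward a uniform point of $D$. This changes (a) by an arbitrarily small amount, which we send to zero at the end.

With $s$ uniform on $[1,2]$, the vector $s(u,1)\in U\times\mathbb R$ has bounded density and bounded support. Equip $U\times\mathbb R$ with the inner product from Lemma C.1, and let $\zeta$ be the unit vector in direction $(u,1)$. Let $\mu$ be $n$ times the law of $(i,\zeta)$, so that $\int\zeta\zeta^\top d\mu=I$.

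Write $\zeta=t_\zeta(u,1)$ with $t_\zeta>0$, and rescale the inner product so that $\int t_\zeta\,d\mu=1$. The last coordinate is a linear functional, say $t_\zeta=e\cdot\zeta$. Since $|e|^2=\int t_\zeta^2\,d\mu\le|e|\int t_\zeta\,d\mu$, we get
$$\int t_\zeta^2\,d\mu\le1.\tag{6}$$

**Step 2: the random point.** Let $\psi(s)=1+1/(1+e^{-s})$. Draw a standard Gaussian $\theta$ in $U\times\mathbb R$ and an independent $v\sim\rho$. Define
$$\xi=\int\psi(\theta\cdot\zeta)\,\zeta\,d\mu=t\,(\bar u,1),\qquad x=(\bar u,v/t).$$
Then $t\in(1,2)$ and $\mathbb Et=3/2$. The point $\bar u$ is an average of points of $D$, so $x\in D\times W$.

Define $F(\xi,v)=t\varphi(x)$ and $G_i(\xi,v)=tg_i(x)$. These formulas give sublinear functions on the cone over the domain. By Lemma C.2, $(\xi,v)$ has a density, so these functions are almost surely differentiable there.

**Step 3: convexity.** Sublinearity bounds the derivative of $G_i$ in direction $(\zeta,t_\zeta v_i)$ by $G_i(\zeta,t_\zeta v_i)\le-at_\zeta$. Therefore
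$$\partial_\zeta(F-G_i)\ \ge\ \partial_\zeta F+at_\zeta+t_\zeta\,v_i\cdot\nabla_vG_i.\tag{7}$$
Multiply (7) by $\psi(\theta\cdot\zeta)$, integrate against $\mu$, and take expectations. We bound the four resulting terms.

- By (b), $\int(F-G_i)^2d\mu\le4n\eta^2$. Lemma C.2, applied for each fixed $v$, bounds the left side by $58n\eta$.
- By Euler's identity and (c), $\int\psi\,\partial_\zeta F\,d\mu=F-v\cdot\nabla_vF\ge-\gamma t$. The first term on the right contributes at least $-3\gamma/2$.
- The second term on the right contributes $a\,\mathbb Et=3a/2$.
- For the last term, (5) and integration by parts give
$$\int\rho\;v_i\cdot\nabla_vG_i\,dv=-\int(G_i-\sigma)\;v_i\cdot\nabla\rho\,dv .$$
By (c) and the homogeneity of $\sigma$, we have $|G_i(\xi,v)-\sigma(v)|\le2B+2|\varphi(x)-g_i(x)|$. By (6) and (b), $\int t_\zeta|\varphi(x)-g_i(x)|\,d\mu\le\sqrt n\,\eta$. Since $\psi\le2$, this term contributes at least $-4R\kappa(B+\sqrt n\,\eta)$.

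Thus $\frac32(a-\gamma)\le58n\eta+4R\kappa(B+\sqrt n\,\eta)$, which implies the claim. ∎

**Lemma A.4.** Every $f\in\mathcal F$ satisfies $\Delta(f,\varepsilon)\ge\varepsilon/(39(d+1))$. Moreover, $f$ is $(\Delta(f,\varepsilon/2)/4,\,m_0)$-separated for some $m_0$ depending only on $f$ and $\varepsilon$.

*Proof.* Let $S$ be a finite $\omega$-net of $K$. Differences of functions in $\mathcal F$ are 2-Lipschitz. By (4), there is a distribution $\pi$ whose root mean square deviation from $f$ is at most $\Delta(f,\varepsilon)+3\omega$ everywhere on $K$. Apply Lemma A.3 with $V=\{0\}$, $D=K$, $a=\varepsilon$ and $\gamma=0$, after subtracting $f_*$ from all functions. Letting $\omega\to0$ proves the first claim.

Moving mass to the nearest net point shows that $\Delta_S\ge\Delta-2\omega$. For a $2^{-J}$-frame, (3) bounds the coordinates of $K=L(1)$ by $5A/\varepsilon$, and the grid cells have diameter at most $d/m$. So $\mathrm{Grid}(P,m)$ is an $\omega_m$-net of $K$, with $\omega_m\to0$ uniformly over frames. The second claim follows. ∎

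**Lemma A.5.** Let $f$ be $k$-regular. There are $\varepsilon_f>0$ and $m_f$ such that $f$ is $(\varepsilon/(1000(k+1)),\,m_f)$-separated for every $\varepsilon\le\varepsilon_f$.

*Proof.* Put $n=k+1$ and $\eta=1/(1000n)$. For a function $g$, define its rescaling at level $h$ by
$$g^{[h]}(u,v)=\big(g(x_*+h^{1/p}u+hv)-f_*\big)/h .$$
On any fixed ball, $f^{[h]}$ is defined and satisfies the bounds of Definition 2.2 once $h$ is small. Write $\varphi=f^{[\varepsilon]}$. All constants below depend only on $f$.

**Step 1: a coarse test.** There are $\alpha',\beta'>0$ such that, for small $h$, we have $f^{[h]}\ge\alpha'$ on the unit sphere and $f^{[h]}\le\beta'$ on $[-2,2]^d$. Let $T$ consist of the origin, the vertices of this cube, and a finite net of the unit sphere.

Suppose a convex function $g$ is within $\alpha'/4$ of $f^{[h]}$ on $T$. Its values at the vertices bound it above on the cube, and $g(x)\ge2g(0)-g(-x)$ bounds it below. So $g$ is Lipschitz on the unit ball, with a constant depending only on $\alpha'$ and $\beta'$.

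Fix the net fine enough that $g\ge\alpha'/2$ on the whole sphere. Since $g(0)\le\alpha'/4$, convexity makes $g$ positive outside the unit ball. Choose $R\ge1$ with $16|T|/(\alpha'R)^2\le1/2$.

**Step 2: comparison with a cone.** Let $\sigma(v)=f'(x_*;v)$ for $v\in V$. This function is sublinear and at least $\alpha\|v\|$. Because $p>1$, we have $f'(x_*;\pm u)=0$ for $u\in U$. It follows that $f'(x_*;u+v)=\sigma(v)$, and hence $\varphi(u,v)\ge\sigma(v)$.

Let $D$ be the ball of radius $R$ in $U$. Put $B=2^{p-1}\beta R^p+1$ and $s=1+20B$. By (5), we can choose $M$ so that $3R\kappa(B+1)\le1/20$.

Convexity gives $\varphi(u,v)\le\frac12\varphi(2u,0)+\frac12\varphi(0,2v)$. Also, $\varphi(0,\cdot)\to\sigma$ uniformly on compact sets as $\varepsilon\to0$. For small $\varepsilon$ we therefore have
$$0\le\varphi(u,v)-\sigma(v)\le B\qquad\text{on }D\times sW .$$
At points of differentiability in $D\times W$, this yields
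$$v\cdot\nabla_v\varphi(u,v)\le\frac{\varphi(u,sv)-\varphi(u,v)}{s-1}\le\sigma(v)+\frac1{20}\le\varphi(u,v)+\frac1{20}.$$
So condition (c) of Lemma A.3 holds with $\gamma=1/20$.

**Step 3: the grid.** Work in the coordinates of level $\varepsilon$. Fix a ball $Q$ centered at the origin that contains $D\times sW$, the set $D\times\{\|v\|\le R\}$, and the points $(R^{1/p}u,Rv)$ for $(u,v)\in T$.

For small $\varepsilon$, we have $0\le\varphi\le B_0$ on $4Q$ for a constant $B_0\ge1$. Hence $\varphi$ is Lipschitz on $2Q$, uniformly in $\varepsilon$.

Let $P$ be a $2^{-J}$-frame. Its rescaled edges have bounded length, because $P\subseteq L(\varepsilon)$. By (3), the $\lambda$-coordinates of $2Q$ are at most $5AB_0$. There is therefore an $m_f$ with the following property for all $m\ge m_f$. For each $x\in Q$, the vertices of a grid cell containing $x$ and of all adjacent cells belong to $S=\mathrm{Grid}(P,m)$, and $\varphi$ at these vertices is within $\eta/3$ of $\varphi(x)$. Taking $x=0$ gives $\min_Sf\le f_*+\varepsilon/8$.

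**Step 4: contradiction.** Suppose $\Delta_S(f,\varepsilon/2)<\eta\varepsilon$. By (4), there is a finitely supported random rescaled convex function $g$ with $\min g\le-1/2$, such that $e=g-\varphi$ has root mean square at most $\eta$ at each point of $S$.

Write $x\in Q$ as a convex combination $\sum_jp_jx_j$ of the vertices of its cell, and let $x_0$ be one of them. Convexity of $g$ gives
$$2e(x_0)-\sum_jp_j\,e(2x_0-x_j)-\eta\ \le\ e(x)\ \le\ \sum_jp_j\,e(x_j)+\eta .$$
So $e$ has root mean square at most $5\eta\le1$ at every point of $Q$.

Now rescale at level $R\varepsilon$. By Chebyshev's inequality and the choice of $R$, the condition of Step 1 holds with probability at least $1/2$. On this event, every minimizer of $g$ satisfies $\|u\|\le R$ and $\|v\|\le R$ in the coordinates of level $\varepsilon$.

Condition on this event. The root mean square of $e$ on $Q$ is then at most $5\sqrt2\,\eta\le8\eta$. Lemma A.3 gives
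$$\tfrac12\le\tfrac1{20}+39n\cdot8\eta+\tfrac1{20}=0.412,$$
a contradiction. ∎

## B Lower Bound

### B.1 General Instances

*Proof of Theorem 5.4.* Assume $\mathbb E_f\tau<\infty$, and let $g\in\mathcal F$ satisfy $g_*\le f_*-2\varepsilon$. The event $\{\tau<\infty,\ b\ge f_*-\varepsilon\}$ has probability at least $1-\delta$ under $f$ and at most $\delta$ under $g$. The chain rule for relative entropy and data processing, as in Kaufmann, Cappé and Garivier (2016), give
$$\tfrac12\,\mathbb E_f\sum_{t\le\tau}\big(f(X_t)-g(X_t)\big)^2\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.$$
The left side equals $\frac12\,\mathbb E_f\tau\,\|f-g\|_w^2$, where $w$ is the normalized expected occupation measure under $f$. This measure does not depend on $g$, so taking the infimum over $g$ finishes the proof. ∎

### B.2 Composite Instances

*Proof of Theorem 5.5.* By Theorem 5.4, it suffices to show $\Delta(f,2\varepsilon)\le96\varepsilon/(k+1)$. For $k=0$ this follows from $\Delta(f,2\varepsilon)\le2\varepsilon$. Let $k\ge1$, and translate so that $x_*=0$ and $f_*=0$.

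**Step 1: perturbing the quadratic model.** Complete the square to write $q(x)=\|\Pi x\|^2+q_0(v)$. Here $\Pi:\mathbb R^d\to\mathbb R^k$ is linear and invertible on $U$, and $q_0$ is positive definite on $V$. For $z\in\{\pm2\sqrt\varepsilon\}^k$, let $x_z\in U$ solve $\Pi x_z=z$. Put
$$\varrho^2=4k\varepsilon+2\varepsilon,\qquad D_z(y)=(\varrho-\|y-z\|)_+^2 .$$
Then
$$\|y\|^2-D_z(y)=2y\cdot z-\|z\|^2+\chi(\|y-z\|),$$
where $\chi(s)=s^2-(\varrho-s)_+^2$ is convex and increasing. So this function of $y$ is convex, and it equals $-2\varepsilon$ at $y=z$.

Let $E=\{q\le36k\varepsilon\}$ and $\omega=\sup_{2E}|f-\sigma-q|=o(\varepsilon)$. The function
$$g_z^0=\sigma+q-D_z\circ\Pi-\omega$$
is convex, is at most $f$ on $2E$, and satisfies $g_z^0(x_z)\le-2\varepsilon$.

Since $f$ is 1-Lipschitz and $q$ is positive definite, $\sigma<1$ on the unit sphere of $V$. The other terms of $g_z^0$ have slope $O_f(\sqrt\varepsilon)$ on $2E$. Hence $g_z^0$ is 1-Lipschitz there for small $\varepsilon$.

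**Step 2: gluing to $f$.** Let $f_{\rm out}$ be the supremum of the affine functions that support $f$ at interior points of $K$ outside $E$. It is convex and 1-Lipschitz, is at most $f$, and equals $f$ outside $E$. We claim that $f_{\rm out}(x_z)\le-2\varepsilon$.

Let $\ell$ support $f$ at $x\notin E$. Let $x'$ be the point where $[x_z,x]$ leaves $E$, and let $x''$ be the midpoint of $x_z$ and $x'$. The function $f-\ell$ is nonnegative and nonincreasing from $x_z$ to $x$. Also, $\sigma$ is affine on this segment, because $x_z\in U$. Thus
$$(f-\ell)(x_z)\ge f(x_z)-2f(x'')+f(x')\ge\tfrac12q(x'-x_z)-4\omega\ge8k\varepsilon-4\omega .$$
Since $f(x_z)\le4k\varepsilon+\omega$, we get $\ell(x_z)\le-4k\varepsilon+5\omega$. This proves the claim for small $\varepsilon$.

Define $g_z=\max(g_z^0,f_{\rm out})$ on $2E$ and $g_z=f$ outside $E$. The two definitions agree on the overlap. So $g_z$ is locally convex and locally 1-Lipschitz, and therefore belongs to $\mathcal F$. Moreover,
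$$g_z(x_z)\le-2\varepsilon,\qquad0\le f-g_z\le D_z\circ\Pi+2\omega\quad\text{on }K .$$

**Step 3: averaging.** Draw $z$ uniformly. Fix $y$, choose a unit vector $e$ with $y=\|y\|e$, and put $Z=e\cdot z/(2\sqrt\varepsilon)$. Then
$$\sqrt{D_z(y)}\le\frac{(2\varepsilon+2y\cdot z-\|y\|^2)_+}{\varrho}\le\frac{2\varepsilon+(e\cdot z)^2}{\varrho}\le\sqrt{\frac\varepsilon k}\,(1+2Z^2).$$
The even moments of the Rademacher sum $Z$ are at most those of a standard Gaussian, so $\mathbb E(1+2Z^2)^4\le2241<48^2$.

For small $\varepsilon$, it follows that $\mathbb E_z(f-g_z)^2(x)\le(48\varepsilon/k)^2$ at every $x\in K$. Averaging over any measure $w$ gives $\Delta(f,2\varepsilon)\le48\varepsilon/k\le96\varepsilon/(k+1)$. ∎

## C Technical Inequalities

### C.1 Radial Isotropy

The following normalization is due to Barthe (1998) and Forster (2002). We include a proof of the case we need.

**Lemma C.1.** Let $X\in\mathbb R^n$ have bounded density and bounded support. There is an inner product in which $\zeta=X/|X|$ satisfies $n\,\mathbb E\zeta\zeta^\top=I$.

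*Proof.* Minimize $\mathbb E\log(X^\top MX)$ over positive definite $M$ with $\det M=1$. If $e$ is a top unit eigenvector of $M$, the objective is at least $\log\lambda_{\max}(M)+\mathbb E\log(e\cdot X)^2$. The last term is bounded below uniformly in $e$, because the variables $e\cdot X$ have uniformly bounded densities.

Sublevel sets are therefore compact, and a minimizer exists. Its first-order condition is $\mathbb E[XX^\top/(X^\top MX)]=M^{-1}/n$. The inner product $x^\top My$ has the required property. ∎

### C.2 A Gaussian Derivative Inequality

**Lemma C.2.** Let $\mu$ be a measure on pairs $(i,\zeta)$, where $i$ takes finitely many values and $\zeta$ is a unit vector in $\mathbb R^n$, such that $\int\zeta\zeta^\top d\mu=I$. Let
$$\psi(s)=1+\frac1{1+e^{-s}},\qquad\xi(\theta)=\int\psi(\theta\cdot\zeta)\,\zeta\,d\mu .$$
Then $\xi$ is a diffeomorphism onto an open set. For Lipschitz functions $H_i$ on this set and $\theta\sim N(0,I)$,
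$$\mathbb E\int\psi(\theta\cdot\zeta)\,\partial_\zeta H_i(\xi)\,d\mu\le29\sqrt n\,\Big(\mathbb E\int H_i(\xi)^2\,d\mu\Big)^{1/2}.$$

*Proof.* Write $\psi_\zeta=\psi(\theta\cdot\zeta)$, and similarly for derivatives. We have $\psi\le2$, $\psi'(s)=(2+2\cosh s)^{-1}\le1/4$ and $|\psi''|\le\psi'$. The Jacobian of $\xi$ is
$$\Sigma=\int\psi'_\zeta\,\zeta\zeta^\top d\mu\succeq\tfrac14e^{-|\theta|}I .$$
So $\xi$ is the gradient of a smooth function with positive definite Hessian, which proves the first claim. This bound also shows that all fields below grow at most exponentially, which justifies Gaussian integration by parts.

Put $\Phi_\zeta=\psi_\zeta\Sigma^{-1}\zeta$ and $Z_\zeta=\theta\cdot\Phi_\zeta-\operatorname{div}\Phi_\zeta$. The chain rule and integration by parts give
$$\mathbb E\big[\psi_\zeta\,\partial_\zeta H_i(\xi)\big]=\mathbb E\big[\Phi_\zeta\cdot\nabla(H_i\circ\xi)\big]=\mathbb E\big[H_i(\xi)Z_\zeta\big].$$
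By Cauchy–Schwarz, it suffices to prove $\int\mathbb EZ_\zeta^2\,d\mu\le29^2n$. We use the Gaussian divergence identity, which follows from two more integrations by parts:
$$\mathbb EZ_\zeta^2=\mathbb E|\Phi_\zeta|^2+\mathbb E\operatorname{tr}\big((D\Phi_\zeta)^2\big).\tag{8}$$

We also need a trace form of Jensen's inequality. If $\int yy^\top d\mu=I$ and $\chi$ is convex, then
$$\operatorname{tr}\chi\Big(\int a\,yy^\top d\mu\Big)\le\int\chi(a)\,|y|^2\,d\mu .\tag{9}$$
To see this, apply Jensen's inequality to the probability measure $(e\cdot y)^2d\mu$ for each $e$ in an orthonormal eigenbasis, and sum.

For the first term of (8), $\int|\Phi_\zeta|^2d\mu\le4\operatorname{tr}\Sigma^{-2}$. For the second, let $\omega$ denote a second integration variable. Differentiation gives
$$D\Phi_\zeta=\Sigma^{-1}\big(\psi'_\zeta\,\zeta\zeta^\top-\psi_\zeta T_\zeta\big),\qquad T_\zeta=\int\psi''_\omega\,(\omega^\top\Sigma^{-1}\zeta)\,\omega\omega^\top d\mu(\omega).$$
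The matrix in parentheses is symmetric. With $\ell_\zeta=\psi'_\zeta\,\zeta^\top\Sigma^{-1}\zeta$, conjugation by $\Sigma^{1/2}$ gives
$$\operatorname{tr}\big((D\Phi_\zeta)^2\big)\le2\ell_\zeta^2+8\big\|\Sigma^{-1/2}T_\zeta\Sigma^{-1/2}\big\|_F^2 .$$

Since $(\zeta^\top\Sigma^{-1}\zeta)^2\le\zeta^\top\Sigma^{-2}\zeta$, we have $\int\ell_\zeta^2\,d\mu\le\frac1{16}\operatorname{tr}\Sigma^{-2}$. Next, apply (9) with $y=\sqrt{\psi'_\omega}\,\Sigma^{-1/2}\omega$ and $\chi(a)=a^2$:
$$\big\|\Sigma^{-1/2}T_\zeta\Sigma^{-1/2}\big\|_F^2\le\int(\omega^\top\Sigma^{-1}\zeta)^2\,\ell_\omega\,d\mu(\omega).$$
The integral of the right side over $\zeta$ is at most
$$\tfrac14\int(\omega^\top\Sigma^{-2}\omega)(\omega^\top\Sigma^{-1}\omega)\,d\mu(\omega)\le\tfrac14\operatorname{tr}\Sigma^{-3},$$
by Hölder's inequality in an eigenbasis of $\Sigma$. Collecting terms,
$$\int\mathbb EZ_\zeta^2\,d\mu\le\tfrac{33}8\,\mathbb E\operatorname{tr}\Sigma^{-2}+2\,\mathbb E\operatorname{tr}\Sigma^{-3}.$$

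Finally, apply (9) with $y=\zeta$ and $\chi(a)=a^{-j}$. This gives $\mathbb E\operatorname{tr}\Sigma^{-j}\le n\,\mathbb E(2+2\cosh s)^j$ for $s\sim N(0,1)$. For $j=2$ and $j=3$, these moments are
$$6+8e^{1/2}+2e^2<34,\qquad20+30e^{1/2}+12e^2+2e^{9/2}<339 .$$
The total is less than $819n<29^2n$. ∎
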